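# A short proof of Ginchev's higher-order conditions for strict efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

I. Ginchev, in *Higher-order conditions for strict efficiency revisited* (2009), characterizes the isolated minimizers of a given order of an arbitrary function $f:\mathbb R^n\to\mathbb R^m$, where the ordering cone $C\ne\mathbb R^m$ is closed, convex and has nonempty interior. His conditions involve the lower directional derivatives of a scalarization, and he deduces them from two earlier theorems. We give a short self-contained proof that uses only separation and compactness. The scalarization is justified by a shift along an interior vector of $C$, and in each direction only one derivative has to be estimated. The same argument gives his conditions in terms of coordinate functions, with derivatives of order zero admitted. These are sufficient for every such cone, and necessary for polyhedral cones or under an upper growth bound on $f$.

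*Key words:* vector optimization, strict efficiency, isolated minimizers, higher-order directional derivatives.

*Math. Subject Classification:* 90C46, 90C29.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be any function, and let $C\subsetneq\mathbb R^m$ be a closed convex cone with $\operatorname{int}C\neq\emptyset$. We consider the problem

$$\min\nolimits_C f(x). \tag{1}$$

A point $x^0\in\mathbb R^n$ and an integer $\nu\ge0$ are fixed throughout. Norms are Euclidean, and $B(y,r)$ denotes an open ball. One calls $x^0$ an *$i$-minimizer* (isolated minimizer, or strictly efficient point) *of order* $\nu$ if, for some $a>0$,

$$(f(x)+C)\cap B\big(f(x^0),\,a\|x-x^0\|^\nu\big)=\emptyset\quad\text{for all }x\ne x^0\text{ near }x^0 .$$

Luu and Kien [9] studied such points by means of the derivatives of Ginchev [3]. Ginchev [4, Theorem 4.1] then found a necessary and sufficient condition that assumes nothing about $f$. This is the main result of [4]. It is obtained there by combining a scalarization theorem from [5] with a modification of the scalar results of [3], both stated without proof.

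Here we prove that theorem in full without using either result. We need no exact formula for the distance to the cone and no induction on the order of the derivatives. The only fact taken from convex analysis is the separation theorem in the following form [11, Theorem 14.1]: *if $y\notin C$, then $\langle\xi,y\rangle<0$ for some $\xi$ in the positive polar cone*

$$C'=\{\xi\in\mathbb R^m\mid\langle\xi,c\rangle\ge0\text{ for all }c\in C\}.$$

Section 2 reduces strict efficiency to the growth of a scalar function. Section 3 expresses this growth through derivatives, and Section 4 concludes the proof of the main theorem. Section 5, which is not needed for that proof, applies the argument to coordinate functions. Section 6 credits the ideas used and compares the proof with earlier ones.

## 2 Scalarization of strict efficiency

A *base* of $C'$ is a convex set $\Gamma\subset C'\setminus\{0\}$ such that each nonzero element of $C'$ equals $\lambda\xi$ for exactly one pair $\lambda>0$, $\xi\in\Gamma$. We fix a base $\Gamma$. It is compact, as every base of $C'$ is (see Remark 2.1).

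A vector $\xi\in C'$ is an *extreme direction* if, whenever it is a sum of two elements of $C'$, both are nonnegative multiples of $\xi$. Let $E=\Gamma\cap\operatorname{extd}C'$ be the set of extreme directions lying in $\Gamma$. The scalarization used in [4] is

$$\phi(x)=\sup_{\xi\in E}\,\langle\xi,f(x)-f(x^0)\rangle. \tag{2}$$

The following fact is standard.

**Lemma 2.1** *If $y\notin C$, then $\langle\xi,y\rangle<0$ for some $\xi\in E$.*

*Proof.* By separation, the minimum of $\langle\cdot,y\rangle$ on $\Gamma$ is negative. Among the minimizing points choose $\xi$ of largest norm. Suppose that $\xi=\lambda_1\eta^1+\lambda_2\eta^2$ with $\lambda_i>0$ and $\eta^i\in\Gamma$. Then $\xi/(\lambda_1+\lambda_2)\in\Gamma$, so $\lambda_1+\lambda_2=1$. Hence both $\eta^i$ are minimizing points too, and $\|\eta^i\|\le\|\xi\|$. Strict convexity of $\|\cdot\|^2$ forces $\eta^1=\eta^2=\xi$. Thus $\xi\in E$. $\square$

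In particular $E\ne\emptyset$, so $\phi$ is real-valued and $\phi(x^0)=0$.

We say that a function $g:\mathbb R^n\to\mathbb R$ with $g(x^0)=0$ has *growth of order* $\nu$ if, for some $a>0$,

$$g(x)\ge a\|x-x^0\|^\nu\quad\text{for all }x\ne x^0\text{ near }x^0. \tag{3}$$

**Theorem 2.1** *The point $x^0$ is an $i$-minimizer of order $\nu$ for problem (1) if and only if $\phi$ has growth of order $\nu$.*

*Proof.* Write $y=f(x)-f(x^0)$ and $d(x)=\inf_{c\in C}\|y+c\|$. By definition, $x^0$ is an $i$-minimizer of order $\nu$ exactly when $d$ has growth of order $\nu$.

Take $e\in\operatorname{int}C$. The function $\langle\cdot,e\rangle$ is positive on the compact set $\Gamma$, so after scaling $e$ we have $\langle\xi,e\rangle\ge1$ on $\Gamma$. With $M=\max_{\xi\in\Gamma}\|\xi\|$, it suffices to show that

$$\phi(x)\le M\,d(x),\qquad d(x)\le\|e\|\max\{\phi(x),0\}. \tag{4}$$

The first inequality holds because $\langle\xi,y\rangle\le\langle\xi,y+c\rangle\le M\|y+c\|$ for all $\xi\in E$ and $c\in C$.

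For the second, put $s=\max\{\phi(x),0\}$ and $c=se-y$. Then $\langle\xi,c\rangle\ge s-\phi(x)\ge0$ for all $\xi\in E$, so $c\in C$ by Lemma 2.1. Therefore $d(x)\le\|y+c\|=s\|e\|$. $\square$

**Remark 2.1** We recall why a base is compact. Put $\ell(\lambda\xi)=\lambda$ for $\lambda\ge0$ and $\xi\in\Gamma$. This function on $C'$ is positively homogeneous, and it is additive because $\Gamma$ is convex. So it is the restriction of a linear function, and it has a positive minimum on the unit vectors of $C'$. Hence $\Gamma=\{\xi\in C'\mid\ell(\xi)=1\}$ is closed and bounded.

## 3 Conditions for the scalar problem

Let $g:\mathbb R^n\to\mathbb R$ and $u\in\mathbb R^n\setminus\{0\}$. The lower derivatives of [3, 4] are defined for $k=0,1,\dots$ by

$$g_-^{(k)}(x^0,u)=\liminf_{(t,u')\to(0^+,u)}\frac{k!}{t^k}\Big(g(x^0+tu')-\sum_{i=0}^{k-1}\frac{t^i}{i!}\,g_-^{(i)}(x^0,u)\Big). \tag{5}$$

The derivative of order $k$ exists, with a value in $[-\infty,+\infty]$, precisely when all those of lower order exist and are finite. For $k=0$ the sum is empty.

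We shall only meet functions with $g(x^0)=0$. For these, the conditions of [4] read

$$\mathbb S_-^k(g,x^0,u):\qquad g_-^{(i)}(x^0,u)=0\ \text{ for }0\le i<k,\qquad g_-^{(k)}(x^0,u)>0 .$$

The sum in (5) never contributes to these conditions. Indeed, *if all derivatives of order less than $k$ exist and vanish*, then the derivative of order $k$ exists and

$$g_-^{(k)}(x^0,u)=\liminf_{(t,u')\to(0^+,u)}\frac{k!}{t^k}\,g(x^0+tu'). \tag{6}$$

**Theorem 3.1** *A function $g:\mathbb R^n\to\mathbb R$ with $g(x^0)=0$ has growth of order $\nu$ if and only if, for every $u\ne0$, condition $\mathbb S_-^k(g,x^0,u)$ holds with some $k\in\{0,\dots,\nu\}$.*

*Proof. Necessity.* Fix $u\ne0$. Let $k$ be the largest integer in $\{0,\dots,\nu\}$ such that all derivatives of order less than $k$ in direction $u$ exist and vanish. (The value $k=0$ has this property.) By (6) and (3),

$$g_-^{(k)}(x^0,u)\ \ge\ k!\,a\|u\|^\nu\lim_{t\to0^+}t^{\nu-k}.$$

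If $k=\nu$, the right side is positive. If $k<\nu$, the right side is zero, and the left side is nonzero by the maximality of $k$. In both cases $\mathbb S_-^k(g,x^0,u)$ holds.

*Sufficiency.* Suppose that $g$ does not have growth of order $\nu$. Then for $j=1,2,\dots$ there are $t_j\in(0,1/j)$ and unit vectors $u^j$ with

$$g(x^0+t_ju^j)<t_j^\nu/j. \tag{7}$$

Along a subsequence, $u^j$ tends to a unit vector $u$. Take $k\le\nu$ for which $\mathbb S_-^k(g,x^0,u)$ holds. Then (6) applies, and (7) gives the contradiction

$$0<g_-^{(k)}(x^0,u)\le\lim_{j\to\infty}k!\,t_j^{\nu-k}/j=0. \tag{8}$$

$\square$

## 4 Conditions for the vector problem

We now have Ginchev's theorem.

**Theorem 4.1** ([4, Theorem 4.1]) *Let $f:\mathbb R^n\to\mathbb R^m$ be arbitrary, let $C\subsetneq\mathbb R^m$ be a closed convex cone with nonempty interior, and let $\phi$ be given by (2) for any base $\Gamma$ of $C'$.*

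*(Necessary Conditions) If $x^0$ is an $i$-minimizer of order $\nu$ for problem (1), then every $u\in\mathbb R^n\setminus\{0\}$ admits an index $k=k(u)\in\{0,\dots,\nu\}$ for which $\phi_-^{(0)}(x^0,u),\dots,\phi_-^{(k)}(x^0,u)$ exist and $\mathbb S_-^k(\phi,x^0,u)$ holds.*

*(Sufficient Conditions) If every $u\in\mathbb R^n\setminus\{0\}$ admits such an index, then $x^0$ is an $i$-minimizer of order $\nu$ for problem (1).*

*Proof.* By Theorems 2.1 and 3.1, each of the two properties is equivalent to $\phi$ having growth of order $\nu$. $\square$

The assumption $C\ne\mathbb R^m$ is implicit in [4], where $\phi$ is real-valued. For $C=\mathbb R^m$ the supremum in (2) would be taken over the empty set.

## 5 Conditions in terms of coordinate functions

For $\xi\in E$ put $g_\xi(x)=\langle\xi,f(x)-f(x^0)\rangle$. The upper derivatives $g_+^{(k)}$ and the conditions $\mathbb S_+^k$ are defined as in Section 3, with $\limsup$ in place of $\liminf$ throughout. Formula (6) holds for them with the same change.

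**Theorem 5.1** *Let $f$, $C$ and $\Gamma$ be as in Theorem 4.1.*

*(Necessary Conditions) Assume either that $E$ is finite (that is, $C$ is polyhedral), or that for some constant $L$*

$$\|f(x)-f(x^0)\|\le L\|x-x^0\|^\nu\quad\text{for all }x\ne x^0\text{ near }x^0. \tag{9}$$

*If $x^0$ is an $i$-minimizer of order $\nu$, then for every $u\ne0$ condition $\mathbb S_+^k(g_\xi,x^0,u)$ holds with some $\xi\in E$ and $k\in\{0,\dots,\nu\}$.*

*(Sufficient Conditions) If for every $u\ne0$ condition $\mathbb S_-^k(g_\xi,x^0,u)$ holds with some $\xi\in E$ and $k\in\{0,\dots,\nu\}$, then $x^0$ is an $i$-minimizer of order $\nu$.*

*Proof. Necessity.* Fix $u\neq0$ and put $y^j=j^\nu\big(f(x^0+u/j)-f(x^0)\big)$. By Theorem 2.1 there is $b>0$ with $\sup_{\xi\in E}\langle\xi,y^j\rangle\ge b$ for all large $j$. We claim that a single $\xi\in E$ satisfies

$$\limsup_{j\to\infty}\,\langle\xi,y^j\rangle>0 .$$

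For finite $E$ this is the pigeonhole principle. Under (9) the sequence $(y^j)$ is bounded and has a cluster point $y$. Since $E$ is bounded, $\sup_{\xi\in E}\langle\xi,y\rangle\ge b$, and any $\xi\in E$ with $\langle\xi,y\rangle>0$ will do.

For this $\xi$, the quantity

$$\limsup_{(t,u')\to(0^+,u)}\frac{k!}{t^k}\,g_\xi(x^0+tu')$$

is positive for $k=\nu$ and nonnegative for $k<\nu$. Take the largest $k\le\nu$ such that the upper derivatives of $g_\xi$ of order less than $k$ exist and vanish. The upper derivative of order $k$ equals the displayed quantity, and for $k<\nu$ it is nonzero by maximality. Hence $\mathbb S_+^k(g_\xi,x^0,u)$ holds.

*Sufficiency.* Suppose that $x^0$ is not an $i$-minimizer of order $\nu$. By Theorem 2.1 there are sequences as in (7) for $g=\phi$. Let $u$ be a cluster point of $(u^j)$, and take $\xi$ and $k$ corresponding to $u$. Since $g_\xi\le\phi$, inequality (7) holds for $g_\xi$ too, and we reach the contradiction (8) with $g=g_\xi$. $\square$

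Theorem 5.1 covers Theorems 4.2, 4.3, 6.1 and 6.2 of [4], with one correction. Those statements ask for a positive integer $k$, but the necessary conditions must allow $k=0$.

**Example 5.1** Let $n=m=1$, $C=\mathbb R_+$ and $\Gamma=\{1\}$. Let $f(0)=0$ and $f(x)=1$ for $x\ne0$. Then $x^0=0$ is an $i$-minimizer of every order. Since $f_+^{(0)}(0,u)=1$, condition $\mathbb S_+^k(f,0,u)$ holds only for $k=0$.

## 6 Comments

The statements proved above come from [3, 4, 5], and the notion of strict efficiency used here is that of Jiménez [8]. The contribution of this note is a shorter route to them, built from known devices.

Ginchev, Guerraggio and Rocca [5] work with the oriented distance to the cone. Reaching the function (2) in that way takes a dual formula for the distance, followed by a passage from the unit vectors of $C'$ to the set $E$. Growth of order $\nu$ is unaffected by positive constant factors, so the two rough inequalities (4) are enough. They use only the qualitative Lemma 2.1, whose largest-norm argument is the usual way of producing an extreme point.

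The shift along an interior vector is the idea behind the Gerstewitz functional [2], and it is akin to Robinson's error bound under Slater's condition [10]. Durea [1] also reduces strict vector minima to strict scalar minima. For $C=\mathbb R^m_+$, an elementary proof of the scalarization is given by Ivanov [6, Proposition 4].

Up to the factor $k!$, the right side of (6) is the derivative of Studniarski [12], who used it to characterize scalar isolated minimizers. The compactness argument with the sequence (7) is the standard one for such characterizations. The closest proof known to us is that of Ivanov [7, Theorem 5.1], which concerns scalar functions and a different family of derivatives. He notes that his derivatives reduce to Studniarski's when the lower-order terms are zero [7, Remark 5.1], and he also compares his conditions with those of [3]. His proof passes through the orders one at a time in both implications. In Theorem 3.1 a single order is examined: for necessity it is selected by maximality, and for sufficiency it is supplied by the hypothesis.

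In [4], the necessary conditions for polyhedral cones are proved by an induction over nested sets of active indices. Those under (9) are proved by enlarging $C$ and approximating it with a polyhedral cone. In Theorem 5.1 we choose $\xi$ before computing any derivative, which makes both constructions unnecessary.

## References

[1] M. Durea: *Remarks on strict efficiency in scalar and vector optimization.* J. Global Optim. 47 (2010), 13–27.

[2] C. Gerth, P. Weidner: *Nonconvex separation theorems and some applications in vector optimization.* J. Optim. Theory Appl. 67 (1990), 297–320.

[3] I. Ginchev: *Higher order optimality conditions in nonsmooth optimization.* Optimization 51 (2002), 47–72.

[4] I. Ginchev: *Higher-order conditions for strict efficiency revisited.* Working paper 2009/4, Facoltà di Economia, Università dell'Insubria, Varese, 2009.

[5] I. Ginchev, A. Guerraggio, M. Rocca: *From scalar to vector optimization.* Appl. Math. 51 (2006), 5–36.

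[6] V. I. Ivanov: *Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions.* arXiv:1411.4382.

[7] V. I. Ivanov: *Higher-order optimality conditions with an arbitrary non-differentiable function.* arXiv:1511.09438.

[8] B. Jiménez: *Strict efficiency in vector optimization.* J. Math. Anal. Appl. 265 (2002), 264–284.

[9] D. V. Luu, P. T. Kien: *On higher-order conditions for strict efficiency.* Soochow J. Math. 33 (2007), 17–31.

[10] S. M. Robinson: *An application of error bounds for convex programming in a linear space.* SIAM J. Control 13 (1975), 271–273.

[11] R. T. Rockafellar: *Convex Analysis.* Princeton University Press, Princeton, 1970.

[12] M. Studniarski: *Necessary and sufficient conditions for isolated local minima of nonsmooth functions.* SIAM J. Control Optim. 24 (1986), 1044–1049.
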